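# When Can One Proxy Serve Every Downstream Task?

Claude

*Autonomous unpublished manuscript*

## Abstract

A proxy for a sensitive attribute lets a learner enforce fairness constraints without seeing the attribute. Diana et al. showed how to train one proxy that is valid for every model in a class $\mathcal H$ and every task in a class $\mathcal F$, using an oracle that optimizes over model–task pairs. *When is it enough to optimize over each class separately?* We answer this, up to polynomial factors, for every pair of classes and every feature distribution.

The answer is a new parameter, the *mutual rank*. It is small when the population can be divided in two so that the models are close to a low-dimensional linear space on one part, and the tasks on the other. We give a single algorithm that discovers such a division from unlabeled data, and then learns a proxy from a number of sensitive labels linear in the mutual rank. Conversely, every generally valid reduction must pay for the mutual rank, even if it is tailored to the given classes and computationally unbounded. In particular, linear threshold functions require exponential cost. Finally, for any fixed number of classes, separate oracles efficiently yield multiaccuracy on all of their intersections exactly when they do so for every two of the classes.

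## 1 Introduction

An organization with demographic data may want to help others train fair models without handing that data over. Diana et al. [8] proposed that it publish a *proxy* $\hat z(x)$ for the sensitive attribute $z$. If the proxy is multiaccurate on the region where a model errs, then it reports that model's group error rate correctly. The most attractive version of this proposal is a single proxy, trained once, that serves every model $h\in\mathcal H$ on every task $f\in\mathcal F$.

Statistically this is cheap. The difficulty lies in finding a pair $(h,f)$ on which the current proxy fails. The algorithm of [8] delegates this to an oracle for the class $\mathcal H\oplus\mathcal F$ of all error regions. But the case for oracle-efficient algorithms is that they reuse existing training procedures, and those procedures fit one class at a time. So we ask: *which classes of tasks can be served using only the ability to fit a model and the ability to fit a task?*

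### 1.1 Our Model and Results

Our Proxy Learner (PL) has one cost-sensitive classification oracle for $\mathcal H$ and another for $\mathcal F$. We require it to be *sound*: whatever classes of possibly randomized classifiers stand behind the oracles, it should rarely publish an invalid proxy. It may decline to publish. We ask what a sound PL must spend to succeed on a *particular* pair of classes.

The mutual rank at scale $\epsilon$ is the least $D$ such that, for some partition $\mathcal X=\mathcal X_1\cup\mathcal X_2$, one $D$-dimensional linear space approximates every model on $\mathcal X_1$ and every task on $\mathcal X_2$ to within $\epsilon$. Our main result is the following.

> **Characterization (Theorem 4).** Separate oracles suffice to learn proxies at polynomial cost if and only if the mutual rank is polynomially bounded.

It rests on the first two results below, and extends to the third.

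1. **One algorithm covers every tractable case (Theorem 2).** It is told neither the partition nor the linear space. It runs in polynomial time, and the number of sensitive labels it uses is linear in $D$. It needs no proxy class $\mathcal G$ that is assumed to contain a perfect proxy.
2. **A lower bound holds for every pair of classes (Theorem 3).** On a fixed distribution, a sound PL has cost at least of order $\sqrt D$. To succeed on all distributions it needs a number of sensitive labels linear in $D$, even if it is given the feature distribution. Here $D$ is measured at a polynomially related scale. For linear threshold functions on $n$ bits, the bounds are $2^{\Omega(n)}$ at inverse polynomial accuracy.
3. **Pairs are the only obstruction (Theorem 5).** Intersectional constraints combine more than two classes. For any fixed number of classes, multiaccuracy on all their products is tractable exactly when every two of them have polynomial mutual rank.

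### 1.2 Related Work

The closest work is [8], whose definition of a proxy we use. Joint oracles also appear in multi-group learning, where Globus-Harris et al. [10] and Deng et al. [7] note that alternating between separate oracles finds only local optima. Okoroafor [18] shows that exact joint optimization can be NP-hard even when each class is easy. Bhattiprolu, Lee and Naor [2] study the approximability of bilinear maximization over convex bodies. These works concern finding the best pair, which our PL never has to do. Casacuberta et al. [5] prove that multiaccuracy and agnostic learning are equivalent for any one class. That equivalence does not say when access to two classes gives access to their product.

Mutual rank is a two-class version of approximate dimension [15]. It is named after the mutual VC dimension of Hu and Peale [14], which measures a different, purely statistical, quantity. At scale zero, Edmonds' matroid intersection theorem [9] identifies it with the largest number of individuals that are linearly independent for both classes.

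We borrow several tools:

- boosting for multiaccuracy [13, 20];
- random directions for estimating the radius of a convex body [4];
- greedy construction of approximating subspaces [3];
- the potential analysis of the Widrow–Hoff rule [6];
- ridge leverage scores [1].

Hiding a hypothesis from an oracle is a familiar method [12], and replacing a distribution by a large sample from it follows [11]. Our two-sided partition was suggested by the row-plus-column form of the noncommutative Khintchine inequality [16], although the proofs do not use that inequality.

## 2 Model and Preliminaries

Let $\mathcal X$ be a finite feature space. None of our bounds depends on its size. Individuals $(x,z)\in\mathcal X\times\{0,1\}$ are drawn from a distribution $\mathcal D$ with feature marginal $\mathcal P$. We treat one sensitive group, since proxies for different groups can be trained separately. We write $\langle\cdot,\cdot\rangle_{\mathcal P}$ and $\|\cdot\|_{\mathcal P}$ for the inner product and norm of $L_2(\mathcal P)$. Unsubscripted norms are Euclidean.

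Predictions and labels take values $\pm1$ and may be randomized. We identify a model $h$ or a task $f$ with its conditional mean, a function $\mathcal X\to[-1,1]$. As in the existence result of [8], labels are independent of $z$ given $x$. The probability that $h$ errs at $x$ on task $f$ is then
$$\ell_{h,f}(x)=\frac{1-h(x)f(x)}2 .$$

Throughout, every class is closed under negation, contains the constant $1$, and has at most $e^d$ members, where $d\ge3$. For binary classes on $n$-bit features, Sauer's lemma lets us take $d=O(n\cdot\mathrm{VCdim})$.

**Definition 1 (Proxy).** A function $\hat z:\mathcal X\to[0,1]$ is an *$\alpha$-proxy* if $\mathbb E[\hat z]\ge\mathbb E[z]/2$ and, for all $h\in\mathcal H$ and $f\in\mathcal F$,
$$\left|\frac{\mathbb E[z\,\ell_{h,f}]}{\mathbb E[z]}-\frac{\mathbb E[\hat z\,\ell_{h,f}]}{\mathbb E[\hat z]}\right|\le\alpha .$$

The condition on $\mathbb E[\hat z]$ also appears in [8]. It excludes proxies that vanish outside the training sample, which a downstream learner could not use.

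**Claim 1.** *Let $\mathbb E[z]\ge\mu$ and $\alpha\le1$. If $|\mathbb E[(z-\hat z)hf]|\le\alpha\mu/2$ for all $h,f$, then $\hat z$ is an $\alpha$-proxy.*

*Proof.* Put $r=z-\hat z$. Taking $h=f=1$ gives $|\mathbb E r|\le\alpha\mu/2$. Hence $\mathbb E\hat z\ge\mathbb Ez/2$, and $|\mathbb E[r\ell]|\le\alpha\mu/2$ for every $\ell=\ell_{h,f}$. The two ratios differ by at most
$$\frac{|\mathbb E[r\ell]|}{\mathbb Ez}+\frac{\mathbb E[\hat z\ell]}{\mathbb E\hat z}\cdot\frac{|\mathbb Er|}{\mathbb Ez}\le\alpha.\qquad\blacksquare$$

**Modelling the Proxy Learner.** The oracle $CSC(\mathcal C)$ takes real weights $c$ on a nonempty list of points of $\mathcal X$. It returns some $g\in\mathcal C$ maximizing $c\cdot g=\sum_xc(x)g(x)$.

The PL receives $d,\alpha,\mu,\delta$. It may draw individuals from $\mathcal D$, with or without their *sensitive label* $z$. It may call $CSC(\mathcal H)$ and $CSC(\mathcal F)$ on any points. It outputs a function or the symbol $\bot$. Its *cost* is the number of individuals drawn plus the total number of points in its oracle calls. Other computation is free in our lower bounds. In our upper bounds, time counts arithmetic operations and evaluations of returned functions.

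**Definition 2 (Soundness and success).** A PL is *sound* if, for all classes, all valid oracles for them, and all $\mathcal D$ with $\mathbb E[z]\ge\mu$, it outputs a function that is not an $\alpha$-proxy with probability at most $\delta$. It *succeeds* on $(\mathcal H,\mathcal F,\mathcal D)$ if it outputs a function there with probability at least $1/2$.

A sound PL may have a particular instance built into it. Soundness only prevents it from trusting, without evidence, that this is the instance it faces.

**Definition 3 (Mutual rank).** The *mutual rank* $\mathrm{mr}_\epsilon(\mathcal H,\mathcal F;\mathcal P)$ is the least dimension of a subspace $V\subseteq L_2(\mathcal P)$ for which some partition $\mathcal X=\mathcal X_1\cup\mathcal X_2$ satisfies
$$\operatorname{dist}(h\mathbf 1_{\mathcal X_1},V)\le\epsilon\quad\text{and}\quad\operatorname{dist}(f\mathbf 1_{\mathcal X_2},V)\le\epsilon\qquad\text{for all }h\in\mathcal H,\ f\in\mathcal F .$$

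For example, suppose every task has the form $\langle a,\varphi(x)\rangle$ with $\|a\|\le B$ and $\|\varphi(x)\|\le1$, for a feature map $\varphi$ that nobody need know. The operator $a\mapsto\langle a,\varphi(\cdot)\rangle$ has Hilbert–Schmidt norm at most $1$, so at most $B^2/\epsilon^2$ of its singular values exceed $\epsilon/B$. The mutual rank is therefore at most $B^2/\epsilon^2$, for every $\mathcal H$. The mutual rank can also be small when both classes are complex, provided they are complex on different individuals.

## 3 Learning a Proxy from Separate Oracles

The algorithm has two stages. The first finds a partition and linear features, without using sensitive labels. The second uses them to audit and correct a proxy. Both call the oracles only through the following lemma.

**Lemma 1.** *Suppose the vector $Lg$ depends linearly on the values of $g$ at a given list of points. With $\lceil\log_2(1/\delta')\rceil$ calls to $CSC(\mathcal C)$ one can find, with probability at least $1-\delta'$, some $g\in\mathcal C$ with*
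$$\|Lg\|\ge\frac{\max_{g'\in\mathcal C}\|Lg'\|}{4\sqrt d}.$$

*Proof.* Let $R$ be the maximum. Draw a standard Gaussian vector $\gamma$ and use the oracle to maximize $\langle\gamma,Lg\rangle$. By closure under negation, the optimum is at least $R/2$ with probability more than $0.6$. Except with probability $e^de^{-2d}<0.1$, every $g$ satisfies $\langle\gamma,Lg\rangle\le2\sqrt d\,\|Lg\|$. So one call works with probability at least $1/2$. Repeat and keep the best answer. $\blacksquare$

**Finding the partition.** We fix a sample of *anchors*. For each individual $x$ we run two online regressions. One predicts a model's value at $x$ from that model's values on the anchors, and the other does the same for tasks. We assign $x$ to the class whose regression has done better so far. The oracles then look for a function that is badly predicted on its own class's region.

> **Algorithm 1: Finding a Partition**
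>
> **Input:** rank budget $D\ge1$, accuracy $\rho\in(0,1]$, confidence $\delta$.
>
> Set $\epsilon=\rho/(33\sqrt d)$, $T=\lceil5D/\epsilon^2\rceil$ and $n_0=\lceil C_0dD/\epsilon^2\rceil$, for a large absolute constant $C_0$. Make up to $\lceil\log_2(2/\delta)\rceil$ independent attempts as follows. Output $\bot$ if none returns.
>
> 1. Draw anchors $x_1,\dots,x_{n_0}\sim\mathcal P$. For any function $g$, write $\bar g=(g(x_i))_i/\sqrt{n_0}$.
> 2. For $\mathcal C\in\{\mathcal H,\mathcal F\}$, initialize $w_{\mathcal C}:\mathcal X\to\mathbb R^{n_0}$ and $L_{\mathcal C}:\mathcal X\to\mathbb R$ to zero. In terms of their current values, define
> $$s_{\mathcal C}=L_{\mathcal C}+\|w_{\mathcal C}\|^2,\qquad R_{\mathcal H}=\{x:s_{\mathcal H}(x)\le s_{\mathcal F}(x)\},\qquad R_{\mathcal F}=\mathcal X\setminus R_{\mathcal H},$$
> $$e_{\mathcal C}(g,x)=g(x)-\langle w_{\mathcal C}(x),\bar g\rangle,\qquad q_{\mathcal C}(g)=\mathbb E\big[\mathbf 1_{R_{\mathcal C}}(x)\,e_{\mathcal C}(g,x)^2\big].$$
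> 3. Repeat $T$ times:
>    - Form empirical versions $\hat q_{\mathcal C}$ on a fresh unlabeled sample, large enough that they are uniformly within $\epsilon^2$ of $q_{\mathcal C}$.
>    - For each class, use Lemma 1 to find $g_{\mathcal C}\in\mathcal C$ maximizing $\hat q_{\mathcal C}$ up to a factor $16d$.
>    - If $\hat q_{\mathcal C}(g_{\mathcal C})<65\epsilon^2$ for both classes, **return** $(R_{\mathcal H},R_{\mathcal F},w_{\mathcal H},w_{\mathcal F})$.
>    - Otherwise choose one class for which this fails. With $e(x)=e_{\mathcal C}(g_{\mathcal C},x)$, add $e(x)^2$ to $L_{\mathcal C}(x)$ and $e(x)\bar g_{\mathcal C}$ to $w_{\mathcal C}(x)$, for every $x\in\mathcal X$.

The updates are stored, and are replayed whenever a value at a particular $x$ is needed.

**Theorem 1 (Finding a partition).** *Algorithm 1 uses no sensitive labels and has time and cost $\mathrm{poly}(D,d,1/\rho,\log(1/\delta))$. With probability at least $1-\delta$, both of the following hold.*

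1. *Any output other than $\bot$ satisfies $\|w_{\mathcal C}(x)\|^2\le2T$ and $q_{\mathcal C}(g)\le\rho^2$, for both classes, all $x$, and all $g\in\mathcal C$.*
2. *If $\mathrm{mr}_\epsilon(\mathcal H,\mathcal F;\mathcal P)\le D$, the output is not $\bot$.*

**Correcting the proxy.** The partition turns one search over pairs into two searches over single classes. For a random variable $r\in[-1,1]$, jointly distributed with $x$, define the vectors
$$U(f)=\mathbb E[r\,\mathbf 1_{R_{\mathcal H}}w_{\mathcal H}\,f],\qquad U'(h)=\mathbb E[r\,\mathbf 1_{R_{\mathcal F}}w_{\mathcal F}\,h].$$

**Claim 2.** *Under conclusion 1 of Theorem 1, all $h\in\mathcal H$ and $f\in\mathcal F$ satisfy*
$$|\mathbb E[rhf]|\le\|U(f)\|+\|U'(h)\|+2\rho .$$

*Proof.* We have
$$\mathbb E[r\mathbf 1_{R_{\mathcal H}}hf]=\langle\bar h,U(f)\rangle+\mathbb E[r\mathbf 1_{R_{\mathcal H}}e_{\mathcal H}(h,x)f].$$
Here $\|\bar h\|\le1$, and the last term has absolute value at most $\sqrt{q_{\mathcal H}(h)}\le\rho$. The region $R_{\mathcal F}$ is symmetric. $\blacksquare$

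We apply this with $r=z-\hat z$. The part of $U$ and $U'$ that involves $z$ does not change as the proxy changes. One labeled sample therefore serves for all rounds.

> **Algorithm 2: Learning a Proxy**
>
> **Input:** $D,\alpha,\mu,\delta$. Set $\rho=\alpha\mu/8$ and $\eta=\rho/(9\sqrt d)$.
>
> 1. Run Algorithm 1 with $(D,\rho,\delta/2)$. If it outputs $\bot$, do the same.
> 2. Draw one sample of $N=O(T(d+\log(1/\delta))/\eta^2)$ individuals with sensitive labels. Set $\hat z=0$.
> 3. Repeat up to $\lceil2T/\eta^2\rceil+1$ times, and output $\bot$ if no round returns:
>    - Form estimates $\hat U,\hat U'$ for $r=z-\hat z$. Use the labeled sample for the term in $z$, and a fresh unlabeled sample for the term in $\hat z$.
>    - Apply Lemma 1 to $\hat U$ over $\mathcal F$ and to $\hat U'$ over $\mathcal H$, obtaining $f$ and $h$.
>    - If $\|\hat U(f)\|<2\eta$ and $\|\hat U'(h)\|<2\eta$, **return** $\hat z$.
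>    - If $\|\hat U(f)\|\ge2\eta$, put $t=\mathbf 1_{R_{\mathcal H}}\langle w_{\mathcal H},\hat U(f)\rangle f/\|\hat U(f)\|$. Otherwise define $t$ symmetrically from $h$.
>    - Replace $\hat z$ by $\hat z+\eta t/(2T)$, clipped to $[0,1]$.

**Theorem 2 ($\alpha$-proxy from separate oracles).** *Let $\alpha,\mu\in(0,1]$. Algorithm 2 is sound and has time and cost $\mathrm{poly}(D,d,1/\alpha,1/\mu,\log(1/\delta))$. It uses*
$$N=O\!\left(\frac{D\,d^2\,(d+\log(1/\delta))}{(\alpha\mu)^4}\right)$$
*sensitive labels. If $\mathbb E[z]\ge\mu$ and $\mathrm{mr}_\epsilon(\mathcal H,\mathcal F;\mathcal P)\le D$ for $\epsilon=\alpha\mu/(264\sqrt d)$, it outputs an $\alpha$-proxy with probability at least $1-\delta$.*

Theorems 1 and 2 are proved in Appendix A. If $D$ is unknown, one can double it until Algorithm 1 returns, using confidence $\delta/2^{j+1}$ on the $j$th try. No sensitive label is collected during this search.

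## 4 A Lower Bound for Every Pair of Classes

Linear approximation might seem to be only one of many ways to combine two oracles. The next theorem shows that every efficient sound method implies such an approximation.

**Theorem 3 (Success forces small mutual rank).** *There is an absolute constant $C$ with the following property. Let $|\mathcal H|,|\mathcal F|\le e^d-2$. Consider a sound PL, run with accuracy $\alpha$, $\mu=1/3$ and $\delta=1/10$, that has cost at most $Q\ge1$ and uses at most $N\le Q$ sensitive labels. Let $\epsilon\in(0,1]$ satisfy*
$$\epsilon^4\ge C\alpha\ln(2Q/\epsilon).$$

**(a)** *If it succeeds on $(\mathcal H,\mathcal F,\mathcal D)$ for every $\mathcal D$ with $\mathbb E[z]\ge1/3$, then for every $\mathcal P$,*
$$\mathrm{mr}_\epsilon(\mathcal H,\mathcal F;\mathcal P)\le C(N\epsilon^{-4}+\epsilon^{-8}).$$
*This holds even if the PL is also given the feature marginal of $\mathcal D$.*

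**(b)** *If it succeeds on the single distribution in which $x\sim\mathcal P$ and $z$ is an independent fair bit, then*
$$\mathrm{mr}_\epsilon(\mathcal H,\mathcal F;\mathcal P)\le C(Q^2+\epsilon^{-8}).$$

In part (a), the number of oracle calls enters only through a logarithm. Extra calls are thus a poor substitute for sensitive labels.

The idea is to write the sensitive attribute as a product of two random sign patterns, each of which is by itself independent of the attribute. We smooth one into a new model and the other into a new task, so that neither oracle ever has to return them. Their product still correlates with the attribute, on those individuals whose sign survives both smoothings.

Survival is measured by ridge leverage. Fix an integer $M$. For a distribution $p$ on $\mathcal H$, put
$$\phi(x)=\big(\sqrt{p(h)}\,h(x)\big)_{h\in\mathcal H},\qquad\Sigma=\mathbb E_{\mathcal P}[\phi\phi^\top],\qquad a(x)=\phi(x)^\top(I+M\Sigma)^{-1}\phi(x).$$
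Since $\|\phi(x)\|\le1$, we have $a(x)\in[0,1]$. Define $\phi'$, $\Sigma'$ and $a'$ likewise from a distribution $p'$ on $\mathcal F$. The following duality says that if no good partition exists, then many individuals have high leverage for both classes at once.

**Lemma 2 (Partition or common leverage).** *If $\mathrm{mr}_\epsilon(\mathcal H,\mathcal F;\mathcal P)>M$, there are $p,p'$ with*
$$\mathbb E_{\mathcal P}[\min\{a,a'\}]>\epsilon^2/8 .$$

Theorem 3 applies, in particular, to the model class used in the experiments of [8].

**Corollary 1 (Linear threshold functions).** *Let $\mathcal H=\mathcal F$ be the linear threshold functions on $\{\pm1\}^n$, with $n$ odd. Take $d,\mu,\delta$ as in Theorem 3, and $\alpha=c/n^2$ for a small absolute constant $c$.*

- *A sound PL that succeeds when $x$ is uniform and $z$ is an independent fair bit has cost $2^{\Omega(n)}$.*
- *A sound PL of cost at most $2^n$ that succeeds on all distributions with $\mathbb E[z]\ge1/3$ uses $2^{\Omega(n)}$ sensitive labels.*

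With the joint oracle, boosting [13] solves both problems at polynomial cost. The proofs for this section are in Appendix B.

## 5 Characterization Theorems

Consider any family of triples $(\mathcal H,\mathcal F,\mathcal P)$, each supplied with a value $d$ for which its classes have at most $e^d-2$ members. The family may contain one distribution for each pair of classes, all distributions, or anything in between. It has *polynomial mutual rank* if there is a constant $b$ such that $\mathrm{mr}_\epsilon\le(d/\epsilon)^b$ for all its members and all $\epsilon\in(0,1]$. In this section $\delta=1/10$.

**Theorem 4 (When separate oracles suffice).** *The following are equivalent.*

1. *Some sound PL of cost $\mathrm{poly}(d,1/\alpha,1/\mu)$ succeeds on every member of the family, for every conditional law of $z$ with $\mathbb E[z]\ge\mu$.*
2. *The family has polynomial mutual rank.*
3. *Algorithm 2, with a polynomial rank budget, succeeds on all these instances in polynomial time.*

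*Proof.* Theorem 2 shows that 2 implies 3, and 3 clearly implies 1.

Assume 1. For $\mu=1/3$ the cost is at most $Q=(d/\alpha)^b$, for some constant $b$. Given $\epsilon$, set $\alpha=c_b\epsilon^8/d$ for a small constant $c_b$. Using $\ln y\le\sqrt y$,
$$C\alpha\ln(2Q/\epsilon)\le C(b+1)\,\alpha\ln(d/\alpha)\le C(b+1)\sqrt{\alpha d}\le\epsilon^4 .$$
Theorem 3(b) now bounds $\mathrm{mr}_\epsilon$ by $C(Q^2+\epsilon^{-8})$, which is polynomial in $d/\epsilon$. $\blacksquare$

A downstream learner may also want error rates within subpopulations drawn from further classes. For classes $\mathcal H_1,\dots,\mathcal H_k$, call $\hat z$ *$\alpha$-multiaccurate on products* if
$$|\mathbb E[(z-\hat z)\,h_1\cdots h_k]|\le\alpha\qquad\text{for all }h_i\in\mathcal H_i .$$
For binary classes this controls every intersection. Indeed, the indicator $\prod_i(1+h_i)/2$ is an average of such products, since each class contains $1$. Soundness and success are defined as before for this goal, with one oracle per class.

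**Theorem 5 (Pairs are the only obstruction).** *Fix $k\ge2$ and a family of tuples $(\mathcal H_1,\dots,\mathcal H_k,\mathcal P)$. There is a sound algorithm of cost $\mathrm{poly}(d,1/\alpha)$ that achieves $\alpha$-multiaccuracy on products throughout the family, for every conditional law of $z$, if and only if $(\mathcal H_i,\mathcal H_j,\mathcal P)$ has polynomial mutual rank for all $i\ne j$. In that case the algorithm can be taken to run in polynomial time.*

The proof is in Appendix C. Multiaccuracy and agnostic learning reduce to each other without changing the feature marginal [5, 13]. So the same condition determines when separate oracles suffice for improper agnostic learning of $\mathcal H_1\oplus\dots\oplus\mathcal H_k$.

## 6 Conclusion and Discussion

One proxy can be trained efficiently for an entire class of tasks, from separate oracles, exactly when the population divides into a part where the models are nearly linear and a part where the tasks are. This structure need not be known in advance. It can be found and certified before anyone is asked for a sensitive attribute.

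Three limits should be kept in mind.

- The upper and lower bounds evaluate the mutual rank at different, polynomially related, scales. They do not determine the cost at a fixed constant $\alpha$.
- The lower bound uses soundness on classes that contain randomized classifiers. It does not cover learners that are promised deterministic classes, an explicit description of $\mathcal F$, or a class containing a perfect proxy.
- We assume that labels are independent of the sensitive attribute given the features. Without some such assumption, a proxy need not exist.

## A Missing Material from Section 3

### A.1 Probability Tools

Independent mean-zero Euclidean vectors with $\|Y_i\|\le b_i$ satisfy [19]
$$\Pr\Big[\big\|\textstyle\sum_iY_i\big\|\ge t\Big]\le2\exp\big(-t^2/(2\textstyle\sum_ib_i^2)\big).$$

**Fact 1.** *Let $(Y_i,x_i)_{i\le n}$ be i.i.d. copies of $(Y,x)$, where $Y$ is a Euclidean vector. Let $\Delta$ be the maximum of $\|\frac1n\sum_iY_ig(x_i)-\mathbb E[Yg(x)]\|$ over at most $2e^d$ functions $g$ bounded by $1$.*

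1. *If $\|Y\|\le B$, then $\Delta=O\big(B\sqrt{(d+\log(1/\delta'))/n}\big)$ with probability at least $1-\delta'$.*
2. *In general, $\mathbb E[\Delta^2]=O(d\,\mathbb E\|Y\|^2/n)$.*

The first statement is a union bound. For the second, symmetrize, condition on the sample, apply the inequality with $b_i=\|Y_i\|$ and a union bound, and integrate the tail.

### A.2 Proof of Theorem 1

**One regression.** Fix $x$, a class, and any vector $w^*\in\mathbb R^{n_0}$. Abbreviate $w=w_{\mathcal C}(x)$ and $L=L_{\mathcal C}(x)$. For an update by $g$, let $e=g(x)-\langle w,\bar g\rangle$ and $e^*=g(x)-\langle w^*,\bar g\rangle$. Since $\|\bar g\|\le1$,
$$\|w+e\bar g-w^*\|^2-\|w-w^*\|^2\le2e(e^*-e)+e^2\le2(e^*)^2-e^2/2 .$$

Let $L^*$ be the sum of $(e^*)^2$ over all updates of this class in the attempt. Summing shows that $\|w-w^*\|^2+L/2\le\|w^*\|^2+2L^*$ at all times. Taking $w^*=0$ gives $\|w\|^2\le2T$. For general $w^*$, the inequality $\|w\|^2\le2\|w-w^*\|^2+2\|w^*\|^2$ gives
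$$s_{\mathcal C}(x)\le4\|w^*\|^2+4L^*\qquad\text{at all times.}\tag{1}$$

**Validity of the output.** The summands of $\hat q_{\mathcal C}$ lie in $[0,2+4T]$. By Hoeffding's inequality, a polynomial sample therefore gives the required accuracy. Also, $\hat q_{\mathcal C}(g)$ is the squared norm of a vector that is linear in the values of $g$ on the anchors and the fresh sample, so Lemma 1 applies.

Choose confidence parameters so that all estimates and all uses of Lemma 1, over all attempts, succeed except with probability $\delta/2$. Assume that they do. Upon returning,
$$q_{\mathcal C}(g)\le16d\cdot65\epsilon^2+\epsilon^2\le33^2d\epsilon^2=\rho^2$$
for all $g\in\mathcal C$. This proves conclusion 1. Moreover, every update uses a function with $q_{\mathcal C}(g)\ge64\epsilon^2$.

**A comparator.** Suppose $V,\mathcal X_1,\mathcal X_2$ witness $\mathrm{mr}_\epsilon\le D$. Write $\mathcal X_{\mathcal H}=\mathcal X_1$ and $\mathcal X_{\mathcal F}=\mathcal X_2$. Let $\beta(x)$ list the values at $x$ of an orthonormal basis of $V$, so that $\mathbb E\|\beta\|^2\le D$.

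For $g\in\mathcal C$, let $b_g=\mathbb E[\beta\,g\mathbf 1_{\mathcal X_{\mathcal C}}]$, and let $\hat b_g$ be the corresponding average over the anchors. Call the anchors *good* if
$$\frac1{n_0}\sum_i\|\beta(x_i)\|^2\le8D\qquad\text{and}\qquad\|\hat b_g-b_g\|\le\epsilon\ \text{ for all }g\text{ in both classes}.$$
By Fact 1(2) and Markov's inequality, this has probability at least $3/4$ when $C_0$ is large. So some attempt has good anchors, except with probability $\delta/2$. We show that such an attempt returns.

Define
$$w^*_{\mathcal C}(x)=\frac1{\sqrt{n_0}}\Big(\langle\beta(x),\beta(x_i)\rangle\,\mathbf 1_{\mathcal X_{\mathcal C}}(x_i)\Big)_{i\le n_0}.$$
Then $\langle w^*_{\mathcal C}(x),\bar g\rangle=\langle\beta(x),\hat b_g\rangle$, while $\langle\beta(\cdot),b_g\rangle$ is the projection of $g\mathbf 1_{\mathcal X_{\mathcal C}}$ onto $V$. Orthonormality and Pythagoras give
$$\mathbb E\|w^*_{\mathcal H}\|^2+\mathbb E\|w^*_{\mathcal F}\|^2\le8D,\qquad\big\|g\mathbf 1_{\mathcal X_{\mathcal C}}-\langle w^*_{\mathcal C},\bar g\rangle\big\|_{\mathcal P}^2\le2\epsilon^2 .\tag{2}$$

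**Counting updates.** Suppose the attempt makes all $T$ updates, and fix this run. For $x\in\mathcal X_{\mathcal C}$, let $\Gamma(x)$ be the right side of (1) for the class $\mathcal C$ and the comparator $w^*_{\mathcal C}(x)$. Then $\min\{s_{\mathcal H}(x),s_{\mathcal F}(x)\}\le\Gamma(x)$ at all times. By (2),
$$\mathbb E_{\mathcal P}[\Gamma]\le32D+8T\epsilon^2 .$$

Whenever a class $\mathcal C$ is updated, charge $e(x)^2$ to each $x$ that lies in $R_{\mathcal C}$ just before the update. The $\mathcal P$-average of this charge is $q_{\mathcal C}(g_{\mathcal C})\ge64\epsilon^2$.

Fix $x$ and $\mathcal C$, and consider the last update of $\mathcal C$ that charges $x$. Just before it, $s_{\mathcal C}(x)$ is the smaller of the two scores, so it is at most $\Gamma(x)$. All earlier charges to $x$ from $\mathcal C$ are included in $L_{\mathcal C}(x)$. The last charge is at most $2+2\|w_{\mathcal C}(x)\|^2$. Hence $\mathcal C$ charges $x$ at most $2\Gamma(x)+2$ in total.

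Summing over both classes and averaging over $x$,
$$64T\epsilon^2\le4\,\mathbb E_{\mathcal P}[\Gamma]+4\le128D+32T\ep^{\,}\!\!\epsilon^2+4 .$$
This contradicts $T\ge5D/\epsilon^2$ and proves conclusion 2. $\blacksquare$

### A.3 Proof of Theorem 2

Assume the conclusions of Theorem 1, which fail with probability at most $\delta/2$, and suppose Algorithm 1 returns.

The vectors averaged in $\hat U$ and $\hat U'$ have norm at most $\sqrt{2T}$. By Fact 1(1), the single labeled sample estimates the terms in $z$ to within $\eta/2$, simultaneously for all $f$ and $h$. In each round, a fresh polynomial-size unlabeled sample does the same for the terms in $\hat z$. We arrange that these events and all uses of Lemma 1 hold except with probability $\delta/2$.

At an update, $\mathbb E[(z-\hat z)t]\ge2\eta-\eta=\eta$ and $t^2\le2T$. Clipping cannot increase the squared error, so $\mathbb E[(z-\hat z)^2]$ falls by at least $\eta^2/(2T)$. It starts at no more than $1$, so the algorithm returns within the allotted rounds.

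When it returns, every $\|U(f)\|$ and every $\|U'(h)\|$ is at most $4\sqrt d\cdot2\eta+\eta\le\rho$. Claim 2 gives $|\mathbb E[(z-\hat z)hf]|\le4\rho=\alpha\mu/2$, and Claim 1 shows that $\hat z$ is an $\alpha$-proxy.

The rank assumption was needed only to make Algorithm 1 return, so the algorithm is sound. Finally, $T=O(Dd/\rho^2)$ and $\eta^{-2}=81d/\rho^2$ give the stated $N$. $\blacksquare$

## B Missing Material from Section 4

### B.1 Proof of Lemma 2

The operator $J:w\mapsto\mathbb E_{\mathcal P}[w\phi]$ satisfies $JJ^*=\Sigma$. The formula for the optimal value of ridge regression therefore gives
$$a(x)=\min_{w\in L_2(\mathcal P)}\Big\{\mathbb E_{h\sim p}\big(h(x)-\langle w,h\rangle_{\mathcal P}\big)^2+\|w\|_{\mathcal P}^2/M\Big\},\tag{3}$$
and likewise for $a'$. The minimizer has $\|w\|_{\mathcal P}^2\le M$, because $a(x)\le1$.

Put $\theta=\epsilon^2/8$, and suppose $\mathbb E[\min\{a,a'\}]\le\theta$ for all $p,p'$. Consider the following zero-sum game. For each $x$, the minimizing player chooses a side in $\{1,2\}$ and a function $w_x$ with $\|w_x\|_{\mathcal P}^2\le M$. The maximizing player chooses a pair $(g_1,g_2)\in\mathcal H\times\mathcal F$. The payoff is
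$$\mathbb E_{x\sim\mathcal P}\Big[\big(g_{\mathrm{side}(x)}(x)-\langle w_x,g_{\mathrm{side}(x)}\rangle_{\mathcal P}\big)^2+\|w_x\|_{\mathcal P}^2/M\Big].$$

By (3), the best response to a mixed strategy with marginals $p,p'$ has payoff $\mathbb E[\min\{a,a'\}]\le\theta$. One strategy set is compact, the other is finite, and the payoff is continuous. By the minimax theorem, the minimizer has a mixed strategy with payoff at most $\theta$ against every pair.

Assign each $x$ to its more probable side under this strategy, which defines $\mathcal X_1$ and $\mathcal X_2$. Let $\bar w_x$ be the mean of $w_x$ conditioned on that side. The cost at $x$ is nonnegative and convex in $w_x$, and the chosen side has probability at least $1/2$. So this pure strategy has payoff at most $2\theta$ against every pair.

Define operators on $L_2(\mathcal P)$ by $(W_jg)(x)=\mathbf 1_{\mathcal X_j}(x)\langle\bar w_x,g\rangle_{\mathcal P}$. We have shown that, for all $h$ and $f$,
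$$\|h\mathbf 1_{\mathcal X_1}-W_1h\|_{\mathcal P}^2\le2\theta,\qquad\|f\mathbf 1_{\mathcal X_2}-W_2f\|_{\mathcal P}^2\le2\theta,\qquad\|W_1\|_{HS}^2+\|W_2\|_{HS}^2\le2\theta M .$$

Let $V$ be spanned by the left singular vectors of $W_1$ and $W_2$ whose singular values exceed $\sqrt{2\theta}$. There are at most $M$ of them. Each $W_1h$ and each $W_2f$ is within $\sqrt{2\theta}$ of $V$. Since $2\sqrt{2\theta}=\epsilon$, we get $\mathrm{mr}_\epsilon\le M$, a contradiction. $\blacksquare$

### B.2 Leverage on a Sample

Draw $x_1,\dots,x_M\sim\mathcal P$ independently. Put
$$S=\sum_i\phi(x_i)\phi(x_i)^\top,\qquad\Pi(x,y)=\phi(x)^\top(I+S)^{-1}\phi(y).$$
The matrix $\Pi_{ij}=\Pi(x_i,x_j)$ is symmetric, with eigenvalues in $[0,1]$. Define $\Pi'$ in the same way from $\phi'$, and let $m=\sum_i\Pi_{ii}\Pi'_{ii}$.

**Lemma 3.** *Let $\theta=\mathbb E[\min\{a,a'\}]$. If $\theta M\ge400$, then $m\ge\theta^2M/640000$ with probability at least $0.97$.*

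*Proof.* Write $a_i=a(x_i)$ and $g=(I+M\Sigma)^{-1}\phi(x_i)$. Cauchy–Schwarz gives
$$a_i^2=\langle g,\phi(x_i)\rangle^2\le\Pi_{ii}\cdot g^\top(I+S)g .$$
Also,
$$\mathbb E[g^\top(I+S)g\mid x_i]=g^\top\big(I+(M-1)\Sigma\big)g+a_i^2\le2a_i .$$
So $\mathbb E[1/\Pi_{ii}\mid x_i]\le2/a_i$ whenever $a_i>0$.

Let $\lambda_i=\min\{a(x_i),a'(x_i)\}$, and interpret $0/0$ as $0$. Then $\mathbb E[\lambda_i^2/\Pi_{ii}]\le2\theta$, and the same holds for $\Pi'$. By Markov's and Chebyshev's inequalities, each of the following holds with probability at least $0.99$:
$$\sum_i\frac{\lambda_i^2}{\Pi_{ii}}\le200\theta M,\qquad\sum_i\frac{\lambda_i^2}{\Pi'_{ii}}\le200\theta M,\qquad\sum_i\lambda_i\ge\frac{\theta M}2 .$$
Hölder's inequality gives
$$\Big(\sum_i\lambda_i\Big)^4\le M\cdot m\cdot\sum_i\frac{\lambda_i^2}{\Pi_{ii}}\cdot\sum_i\frac{\lambda_i^2}{\Pi'_{ii}},$$
and the bound follows. $\blacksquare$

### B.3 Proof of Theorem 3

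For a large absolute constant $C_1$, let
$$M=\lceil C_1(N\epsilon^{-4}+\epsilon^{-8})\rceil\ \text{ in part (a)},\qquad M=\lceil C_1(Q^2+\epsilon^{-8})\rceil\ \text{ in part (b)}.$$
In both cases $M\ge C_1N\epsilon^{-4}$ and $M\ge C_1\epsilon^{-8}$.

Suppose, for a contradiction, that $\mathrm{mr}_\epsilon>M$. Take $p,p'$ from Lemma 2 and draw $x_1,\dots,x_M\sim\mathcal P$. By Lemma 3, with probability at least $0.97$ we have $m\ge c_0\epsilon^4M$, where $c_0>0$ is an absolute constant.

**The population.** Draw $\sigma$ and $\xi$ independently and uniformly from $\{\pm1\}^M$. Let $\mathcal D'$ be uniform on the $M$ individuals $(x_i,(1+\sigma_i)/2)$. With probability at least $0.99$ it has $\mathbb E[z]\ge1/3$.

Run the PL on $(\mathcal H,\mathcal F,\mathcal D')$, with any fixed valid oracles. Call this the *original run*. It does not depend on $\xi$. Let $\hat z$ be its output, with $\hat z=0$ if the output is $\bot$.

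**A hidden model and a hidden task.** Put $\Lambda=\sqrt{\ln(Q+M)}$. Define, on all of $\mathcal X$,
$$u(x)=\sum_j\xi_j\,\Pi(x,x_j),\qquad v(x)=\sum_j\xi_j\sigma_j\,\Pi'(x,x_j).$$
Let $h^*$ and $f^*$ be $u/\Lambda$ and $v/\Lambda$, clipped to $[-1,1]$. Enlarge $\mathcal H$ by $\pm h^*$ and $\mathcal F$ by $\pm f^*$. The enlarged classes still have at most $e^d$ members. Their oracles return the original answer whenever it remains optimal.

Fix weights $c$, and write $\phi_c=\sum_xc(x)\phi(x)$. Then $c\cdot u$ is a Rademacher sum in $\xi$. Its squared coefficients add up to
$$\phi_c^\top(I+S)^{-1}S(I+S)^{-1}\phi_c\le\tfrac14\|\phi_c\|^2=\tfrac14\,\mathbb E_{h\sim p}(c\cdot h)^2\le\tfrac14\Big(\max_{h\in\mathcal H}c\cdot h\Big)^2 ,$$
where the last step uses closure under negation. Hoeffding's inequality gives
$$\Pr_\xi\Big[|c\cdot u|>\Lambda\max_{h\in\mathcal H}c\cdot h\Big]\le2e^{-2\Lambda^2}.\tag{4}$$
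The same holds for $v$ and $\mathcal F$, because $(\xi_j\sigma_j)_j$ is uniform given $\sigma$. When $c$ is a point mass, (4) bounds the probability of clipping at that point.

Apply these bounds to each call of the original run, to each point in those calls, and to $x_1,\dots,x_M$ for both functions. There are at most $2(Q+M)$ events. Except with probability $4/(Q+M)\le0.01$, none of these points is clipped and every original answer remains optimal. In that case the run on the enlarged classes, with the same samples and coins, is identical to the original run.

**The hidden pair exposes the proxy.** Let $y\in[-1,1]^M$ be a vector that does not depend on $\xi$, and put
$$B(y)=\sum_iy_i\,u(x_i)v(x_i)=\xi^\top\,\Pi\operatorname{diag}(y)\,\Pi'\operatorname{diag}(\sigma)\,\xi .$$
The matrix in this quadratic form has operator norm at most $1$. So over $\xi$, the variance of $B(y)$ is at most $2M$. Its mean is $y^\top K\sigma$, where $K_{ij}=\Pi_{ij}\Pi'_{ij}$. By Cauchy–Schwarz, every row of $K$ has $\ell_1$ norm at most $1$.

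We use three choices of $y$.

- For $y=\sigma$, the quantity $\sigma^\top K\sigma$ has mean $m$ and variance at most $2\|K\|_F^2\le2M$ over $\sigma$.
- For $y=\mathbf 1$ and for $y=(\hat z(x_i))_i$, condition on the $x_i$, the sampled indices, the revealed labels and the PL's coins. This fixes $y$, and $Ky\in[-1,1]^M$. At most $N$ coordinates of $\sigma$ have been revealed, and the rest are independent and uniform. So $y^\top K\sigma$ is a term of absolute value at most $N$, plus a centered term of variance at most $M$.

Apply Chebyshev's inequality six times, each time at ten standard deviations. With probability at least $0.94$,
$$B(\sigma)\ge m-30\sqrt M,\qquad|B(\mathbf 1)|\le N+30\sqrt M,\qquad|B(\hat z)|\le N+30\sqrt M .$$

All the good events above hold together with probability at least $0.89$. Assume that they do, and suppose $\hat z$ is an $\alpha$-proxy for the enlarged classes under $\mathcal D'$. Let $\kappa=\mathbb E[z]/\mathbb E[\hat z]\le2$. Since $\mathbb E[z-\kappa\hat z]=0$, Definition 1 implies
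$$|\mathbb E[(z-\kappa\hat z)h^*f^*]|\le2\alpha .$$
On the other hand, for $C_1$ large enough,
$$\mathbb E[(z-\kappa\hat z)h^*f^*]=\frac{B(\sigma)+B(\mathbf 1)-2\kappa B(\hat z)}{2M\Lambda^2}\ge\frac{m-5N-180\sqrt M}{2M\Lambda^2}\ge\frac{c_0\epsilon^4}{4\Lambda^2}.$$
We have $\Lambda^2=O(\ln(2Q/\epsilon))$. So if $C$ is large in terms of $c_0$ and $C_1$, the hypothesis on $\epsilon$ makes the last quantity exceed $2\alpha$. Thus, on the good events, any function output by the original run is also output on the enlarged instance, where it is not an $\alpha$-proxy.

**Conclusion.** Soundness applies to each enlarged instance with $\mathbb E[z]\ge1/3$. Averaged over all the random choices, the original run therefore outputs a function with probability at most $0.11+0.1=0.21$.

In part (a), success makes this probability at least $0.99/2$, a contradiction. Giving the PL the feature marginal of $\mathcal D'$ changes nothing, since the argument conditioned on $x_1,\dots,x_M$.

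In part (b), the PL draws at most $Q$ individuals. They have distinct indices except with probability $Q^2/M\le0.01$. Given distinct indices, they are i.i.d. with $x\sim\mathcal P$ and $z$ an independent fair bit. So the PL outputs a function on that distribution with probability at most $0.22$, again a contradiction.

Hence $\mathrm{mr}_\epsilon\le M$ in both parts. $\blacksquare$

### B.4 Proof of Corollary 1

Let $\mathcal P$ be uniform, and let $V$, of dimension $D$, witness the mutual rank at scale $\epsilon$. By symmetry we may assume $\mathcal P(\mathcal X_1)\ge1/2$.

Write $w\odot x$ for the coordinatewise product. For each $w\in\{\pm1\}^n$, the function $x\mapsto\mathrm{Maj}(w\odot x)$ belongs to $\mathcal H$. With $w$ uniform, the operator with kernel $\mathbf 1_{\mathcal X_1}(x)\,\mathrm{Maj}(w\odot x)$ is therefore within Hilbert–Schmidt distance $\epsilon$ of an operator of rank at most $D$.

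This remains true after projecting, in the variable $w$, onto the Fourier levels between $n/3$ and $2n/3$. The projected kernel is $\mathbf 1_{\mathcal X_1}(x)\,g(w\odot x)$, where $g$ is the part of majority on those levels. We bound two of its norms.

- Majority has Fourier weight $\Omega(j^{-3/2})$ at each odd level $j\le n$ [17, Section 5.3]. So the squared Hilbert–Schmidt norm is $\mathcal P(\mathcal X_1)\|g\|_{\mathcal P}^2\ge c_1n^{-1/2}$, for an absolute constant $c_1>0$.
- Since majority is symmetric, each squared Fourier coefficient at level $j$ is at most $1/\binom nj$. So the squared operator norm is $2^{-\Omega(n)}$.

The Eckart–Young theorem gives $\epsilon^2\ge c_1n^{-1/2}-D\,2^{-\Omega(n)}$. Taking $\epsilon^2=c_1n^{-1/2}/2$ yields $D\ge2^{\Omega(n)}$.

If $Q\le2^n$ and $\alpha=c/n^2$ with $c$ small, this $\epsilon$ satisfies the hypothesis of Theorem 3. Parts (b) and (a) give the two statements. $\blacksquare$

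## C Missing Material from Section 5

We prove Theorem 5.

**Necessity.** Fix $i\ne j$ and a member of the family. Build the other $k-2$ classes into the algorithm and simulate their oracles. Run it with accuracy $\alpha\mu/2$. All classes contain $1$, so by Claim 1 the result is a sound PL for two classes. It succeeds on $(\mathcal H_i,\mathcal H_j,\mathcal P)$, and its cost is bounded by one polynomial across the family. The argument for Theorem 4 then gives polynomial mutual rank.

**Sufficiency.** Set $\alpha_0=\alpha$. For $j=1,\dots,k-1$, run Algorithm 1 on every pair of classes, with $\rho=\alpha_{j-1}/4$ and the assumed polynomial rank bound as the budget. Output $\bot$ if any run does. Let $\Phi_j$ consist of all coordinates of the resulting maps $\mathbf 1_{R_{\mathcal C}}w_{\mathcal C}/\sqrt{2T}$. These functions are bounded by $1$. Set $\alpha_j=\rho/\sqrt{2Tn_0}$. Because $k$ is fixed, every $|\Phi_j|$ and every $1/\alpha_j$ is polynomial in $d/\alpha$.

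Suppose $|r|\le1$, $|J|\ge2$, and
$$\Big|\mathbb E\Big[r\prod_{i\in J}h_i\Big]\Big|\ge\alpha_{j-1}.$$
Choose two indices in $J$ and absorb the other factors into $r$. By Claim 2, one of the two vectors $U,U'$ has norm at least $\rho$. One of its coordinates then has absolute value at least $\rho/\sqrt{n_0}$. So one of the two chosen factors can be replaced by a member of $\Phi_j$, leaving a correlation of absolute value at least $\alpha_j$.

Apply this $k-1$ times, starting from $r=z-\hat z$. If $\hat z$ is not $\alpha$-multiaccurate on products, then
$$\mathbb E[(z-\hat z)\,\varphi_1\cdots\varphi_{k-1}\,h]\ge\tau:=\alpha_{k-1}$$
for some $\varphi_j\in\Phi_j$, some $i$, and some $h\in\mathcal H_i$. Closure under negation removes the absolute value.

We now boost, starting from $\hat z=0$. In each round, draw a fresh polynomial-size labeled sample on which all correlations of this form are accurate to within $\tau/4$. For each $i$ and each of the polynomially many products $\varphi_1\cdots\varphi_{k-1}$, one call to $CSC(\mathcal H_i)$ maximizes the empirical correlation over $h$.

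- If some resulting test $t=\varphi_1\cdots\varphi_{k-1}h$ has empirical correlation at least $\tau/2$, add $\tau t/4$ to $\hat z$ and clip to $[0,1]$. The squared error falls by at least $\tau^2/16$.
- Otherwise every true correlation is below $\tau$. Then $\hat z$ is $\alpha$-multiaccurate on products, and we output it.

There are at most $16/\tau^2$ updates, and we output $\bot$ if this limit is exceeded. Choose confidence parameters so that all steps succeed with probability at least $1-\delta$. The rank assumption was used only to make Algorithm 1 return, so the procedure is sound. $\blacksquare$
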